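# Simulation Conformance Without State Measurements: A Horizon-Independent Price for Linear Models with Zonotopic Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulation relation lets a model follow a target system step by step, as state-feedback control requires. Data-driven methods typically obtain such relations from state measurements, whereas outputs yield only trace conformance. We show that, for linear time-varying models with zonotopic uncertainties, passing from the weaker to the stronger relation costs a factor that is polynomial in the state dimension $n$. One linear program yields a causal linear filter and new, time-varying uncertainty sets for the same nominal dynamics. The new model simulates every system whose output traces belong to the original model, and its trace set lies in the original one scaled by $945n^4$. The bound is independent of the horizon and needs neither stability nor observability. A factor of $n+1$ is necessary in the worst case. Consequently, simulation-conformant models, with filtered states in place of measured ones, can be identified from independent output traces with the coverage guarantees of trace conformance. For nonlinear models, the size bound refers to the linearization. We also obtain an approximate separation principle: for linear models, a filter combined with state feedback loses at most a factor $O(n^4)$ in tolerable uncertainty against any output-feedback controller.

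## I. Introduction

A guarantee derived from a model applies to the target system only if a conformance relation connects the two [2], [3]. Trace conformance asks that the model can explain each output trace of the target once that trace is complete. Simulation asks that the explanation is produced one step at a time and never revised. The difference matters whenever the state of the model is used at run time. A state-feedback controller, for instance, cannot wait until the end of the trace to learn the current state.

Lützow, Kochenderfer, and Althoff [1] identify uncertainty sets for reachset, trace, and simulation conformance by linear programming. Their simulation variant needs measured states, which they list as a limitation, and it gives larger sets in their experiments. This raises two questions. Do outputs suffice to establish a simulation relation? If so, how much conservatism must be added to a trace-conformant model?

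The answers are known in two classical settings. For linear Gaussian models, the innovations representation can be driven causally by the outputs and has the same output distribution, so nothing is lost [5]. For finite automata, determinization turns trace inclusion into simulation, but may need exponentially many states [6]. For linear models with bounded uncertainties, the obvious constructions lose a factor that grows with the horizon. We show this for rescaled uncertainty sets, bounded open-loop errors, and the Kalman filter (Examples 1 and 2).

We prove that the dependence on the horizon can always be removed. Our contributions are as follows:

1. For every linear time-varying model with $n$ states and zonotopic uncertainties, we compute a model with the same nominal dynamics that simulates all systems to which the first model is trace-conformant. Its trace set and reachable sets are larger by a factor of at most $945n^4$.
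2. We show that a factor of $n+1$ can be necessary, even with nonlinear filters and linear models of arbitrary order.
3. We carry the coverage guarantees of [1] over to simulation conformance with output data only, and we bound the loss of observer-based robust control of linear models.

Sec. II discusses related work, and Sec. III states the problem. Sec. IV presents the construction and both bounds, and Sec. V derives the guarantees for identification and control. The appendices contain all proofs.

## II. Related Work

This section reviews earlier work on the problem, on its control counterpart, and on the tools of the proof.

### A. Identification of Conformant Models

Reachset-conformant and trace-conformant models can be identified from outputs [1], [7], as can input–output predictors with guaranteed error bounds [8]. Methods for simulation conformance over continuous state spaces use measured states [1], [4]. Without them, one can pass to sets of possible states, as in determinization [6] and in abstraction-based output feedback [9].

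Our construction keeps the nominal dynamics and its state space. We are not aware of an earlier horizon-independent bound on the conservatism that this requires for time-varying models.

### B. Estimation and Output Feedback

Optimal output feedback under bounded uncertainty generally operates on the set of states consistent with the measurements [10], [11]. Practical designs instead treat the corrections of an observer as disturbances and tighten the constraints by the estimation error [12]. This is sound, but it can fail on feasible problems. At a single time step, linear estimators of a linear functional are worst-case optimal [13]. In the time-invariant case, the steady-state Kalman filter introduces an all-pass factor, whose peak gain can be bounded in terms of its order [14].

These results do not control the accumulated corrections of a time-varying filter. Our theorem does, and it makes the observer-based design complete up to a polynomial factor.

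### C. Online Geometry and Low-Rank Approximation

The proof can be read as following a sequence of affine subspaces with little movement, which is an instance of convex body chasing [15]–[17]. Chasing algorithms bound the total movement for each request sequence. We need to bound the sum, over all steps, of the worst movement at each step, because a model can combine steps taken from different traces.

We use maximal-volume submatrices [18], Auerbach bases, and the linear containment condition of [19]. The main new step is a multiscale argument that combines them without a loss in the number of time steps or scales.

## III. Preliminaries

### A. Notation

We write $y_{0:k}$ for the stacked vectors $y_0,\dots,y_k$, $[a;b]$ for vertical concatenation, and $\oplus$ for the Minkowski sum. The vectors $e_i$ are the unit vectors, $\mathbf 1$ is the all-ones vector, and $|\cdot|$ acts entrywise. We set $\ln_+a=\max(\ln a,0)$. The horizon is $N$, and the state dimension is $n\ge1$.

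### B. Conformance Relations

We fix a test case, that is, a nominal initial state and nominal inputs. A *system* consists of initial states and, for each step $k=0,\dots,N-1$, transitions $x\xrightarrow{y}x'$ labeled by outputs. Every state has a successor at each step. The set of output traces $y_{0:N-1}$ of a system $S$ is $\mathcal T(S)$.

**Definition 1 (Trace conformance).** A model $S_{\rm M}$ is trace-conformant to a target $S_{\rm T}$ if $\mathcal T(S_{\rm T})\subseteq\mathcal T(S_{\rm M})$.

**Definition 2 (Simulation [3]).** A model $S_{\rm M}$ simulates $S_{\rm T}$ if there are relations $\mathcal R_0,\dots,\mathcal R_N$ with two properties. First, $\mathcal R_0$ relates each initial state of $S_{\rm T}$ to an initial state of $S_{\rm M}$. Second, if $(q,x)\in\mathcal R_k$ and $q\xrightarrow{y}q'$ at step $k$, then $x\xrightarrow{y}x'$ for some $x'$ with $(q',x')\in\mathcal R_{k+1}$.

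Simulation conformance in [1, Def. 6] corresponds to the identity relation, which presupposes access to the states of the target. We use Def. 2 and replace these states by functions of past outputs.

**Definition 3 (Virtual states).** Maps $\hat x_k(y_{0:k-1})$, $k=0,\dots,N$, are virtual states of a model for a set of traces $\mathcal T$ if the following holds for every $y\in\mathcal T$: the constant $\hat x_0$ is an initial state, and $\hat x_k\xrightarrow{y_k}\hat x_{k+1}$ for all $k$.

**Proposition 1 (Simulation from outputs).** *A model simulates every system whose traces lie in a nonempty set $\mathcal T$ if and only if it has virtual states for $\mathcal T$.*

*Proof:* See Appendix B.

### C. Linear Models with Zonotopic Uncertainties

**Definition 4 (Linear model).** A linear model $S$ has the form

$$
\begin{bmatrix}x_{k+1}\\ y_k\end{bmatrix}=\begin{bmatrix}A_k\\ C_k\end{bmatrix}x_k+\omega_k,\qquad \omega_k\in\mathcal W_k,\qquad x_0=0, \tag{1}
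$$

with zonotopes $\mathcal W_k=\{[B_k;D_k]\,\xi_k\mid \xi_k\in[-1,1]^{\nu_k}\}$.

All variables are deviations from their nominal values. A centered zonotope of initial states is included by prepending a step with zero output. We write $\sigma S$ for the model with all uncertainty sets scaled by $\sigma$.

A *realization* is a vector $\xi=\xi_{0:N-1}\in\mathbb R^\nu$, where $\nu=\sum_k\nu_k$. It is admissible if it lies in $\mathcal B=[-1,1]^\nu$. Define matrices by

$$
x_k=X_k\xi,\qquad y_{0:k-1}=Y_k\xi,\qquad G_k=[Y_k;X_k].
$$

The *history set* $\mathcal G_k(S)=G_k\mathcal B$ records which states are reachable with which outputs. The trace set and all reachable sets are projections of history sets. The set

$$
\mathcal D_k=\{x\mid [0;x]\in\mathcal G_k(S)\}
$$

contains the states that are reachable with zero output. These states cannot be told apart, so the error set of every estimator of $x_k$ contains a translate of $\mathcal D_k$.

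### D. Problem Statement

Given $S$, we seek a linear model $S'$ with the same matrices $A_k,C_k$ that has virtual states for $\mathcal T(S)$ and satisfies

$$
\mathcal G_k(S')\subseteq\kappa\,\mathcal G_k(S),\qquad k=1,\dots,N. \tag{2}
$$

We call $\kappa$ the *price*. Unlike a comparison of reachable output sets, (2) accounts for correlations over time, on which feedback relies.

> **Example 1 (Rescaling is not enough).** Let $x_{k+1}=\xi_k$ and $y_k=2x_k+\xi_k$, with $x_0\in[-1,1]$. Virtual states of $\sigma S$ must obey $\hat x_{k+1}=y_k-2\hat x_k$, so that $\hat x_k-x_k=(-2)^k(\hat x_0-x_0)$. Taking $\xi=0$ and a suitable $x_0\in\{-1,1\}$ gives $\sigma\ge2^N$. In contrast, the sets $\mathcal W'_k=\{0\}\times[-3,3]$ admit the virtual states $\hat x_k=0$. Their price is at most $3$, because the backward recursion $x_j=(y_j-x_{j+1})/2$ from $x_k=0$ stays in $[-3,3]$. Hence the generator directions must be allowed to change.

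## IV. Reconstruction Framework

We first associate a model with each linear filter. We then optimize the filter and bound the resulting price from above and below.

### A. Models Induced by Filters

A causal linear filter $K=(K_1,\dots,K_N)$ produces $\hat x_0=0$ and $\hat x_k=K_ky_{0:k-1}$. When it is applied to the outputs of $S$, its residuals are linear in the realization:

$$
\begin{bmatrix}\hat x_{k+1}-A_k\hat x_k\\ y_k-C_k\hat x_k\end{bmatrix}=R_k\xi . \tag{3}
$$

The matrices $R_k$ are affine in $K$. Let $S_K$ be the model (1) with the zonotopes $R_k\mathcal B$ in place of $\mathcal W_k$. By (3), the filter provides virtual states of $S_K$ for $\mathcal T(S)$.

For $t<k$, let $J_{k,t}$ be the matrix that maps $\omega_t$ in (1) to its contribution to $[y_{0:k-1};x_k]$. Then

$$
\mathcal G_k(S_K)=\bigoplus_{t<k}J_{k,t}R_t\mathcal B. \tag{4}
$$

Conservatism arises because the summands in (4) may use different realizations.

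> **Example 2 (Standard filters).** The choice $K=0$ bounds the open-loop error separately at each step, like the residual-box baseline in [1]. For $x_{k+1}=x_k+\xi_k$ and $y_k=x_k$, it permits $y_{N-1}-y_{N-2}=2N-3$, so its price is at least $2N-3$.
>
> Next, let $x_{k+1}=x_k$ and $y_k=x_k+\xi_k$, with $x_0\in[-1,1]$. The Kalman filter for unit variances is $\hat x_k=(y_0+\dots+y_{k-1})/(k+1)$. Its residual set contains $[1/(k+2);1]$. Choosing this residual at every step gives $y_{N-1}>\ln N$, whereas $|y_k|\le2$ in $S$. The price thus exceeds $\frac12\ln N$. The filter $\hat x_k=y_0$, $k\ge1$, which ignores all later measurements, has price at most $2$.

### B. Linear Optimization

Applying the sufficient containment condition of [19] to (2) and (4) gives

$$
\begin{aligned}
\kappa^*=\min_{\kappa,K,\Gamma}\ \ &\kappa\\
\text{s.t.}\ \ &G_k\Gamma_{k,t}=J_{k,t}R_t, && 0\le t<k\le N,\\
&\textstyle\sum_{t<k}|\Gamma_{k,t}|\mathbf 1\le\kappa\mathbf 1, && 1\le k\le N,
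\end{aligned} \tag{5}
$$

with $\Gamma_{k,t}\in\mathbb R^{\nu\times\nu}$. This is a linear program whose size is polynomial in $N$, $\nu$, and the state and output dimensions. Our main result is that its value is bounded in terms of $n$ alone.

**Theorem 1 (Price of simulation).** *For every linear model $S$ as in Def. 4, program (5) is feasible and*

$$
\kappa^*\le945\,n^4 .
$$

*Every optimal filter $K$ has the following properties.*

1. *$S_K$ simulates every system to which $S$ is trace-conformant.*
2. *$\mathcal G_k(S_K)\subseteq\kappa^*\mathcal G_k(S)$ for all $k$. In particular, $\mathcal T(S)\subseteq\mathcal T(S_K)\subseteq\kappa^*\mathcal T(S)$.*
3. *On every run of $S$, the error satisfies $x_k-\hat x_k\in(\kappa^*+1)\mathcal D_k$.*

*Proof:* See Appendices A and B.

Example 2 indicates the idea: a good filter corrects its estimate only when it has learned enough to justify the correction. In several dimensions, this happens at very different rates in different directions. The proof sorts the undetermined directions by size and updates each size class on its own schedule. At any time, only $O(n)$ classes contribute. A potential built from maximal determinants pays for the updates.

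**Corollary 1 (Unbounded horizon).** *If a linear model $S$ is defined for all $k\ge0$, there is one causal linear filter $K$ with $\mathcal G_k(S_K)\subseteq945n^4\,\mathcal G_k(S)$ for all $k$.*

*Proof:* See Appendix B.

### C. Lower Bound

Unlike in the Gaussian case, a loss cannot be avoided.

**Theorem 2 (Lower bound).** *For every $n\ge1$, there is a linear model $S$ with $n$ states, one output, and horizon $2^n$ with the following property. Let $S'$ have linear dynamics as in (1), with arbitrary state dimension, matrices, initial set, and uncertainty sets. If $S'$ simulates every system whose traces lie in $\mathcal T(S)$, and $\mathcal T(S')\subseteq\kappa\mathcal T(S)$ with $\kappa\ge0$, then $\kappa\ge n+1$.*

*Proof:* See Appendix B.

## V. Guarantees for Identification and Control

### A. Coverage Bounds from Output Data

Consider the setting of [1], with twice continuously differentiable nominal functions $f,g$ and scaling factors $\alpha\in\mathbb R^d_{\ge0}$. Each test case $m$ has a reference trajectory $(\bar x_k,\bar u_k,\bar y_k)$. Linearizing along it gives a linear model $S^{(m)}(\alpha)$. The trace program [1, Thm. 3] minimizes a cost $\gamma\alpha$ subject to

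$$
y^{(m)}-\bar y^{(m)}\in\mathcal T\bigl(S^{(m)}(\alpha)\bigr) \tag{6}
$$

for $n_{\rm m}$ measured output traces. The cost is a nonnegative weighted sum of half-widths of the reachable output sets of the linearized models, taken over fixed evaluation test cases.

**Algorithm 1 (Identification with virtual states).**

1. Solve the trace program for $\alpha^*$.
2. For any test case $m$ of interest, solve (5) for $S^{(m)}(\alpha^*)$. This step uses no measurements.
3. Let $\mathcal L_k$ be a zonotope that contains the linearization errors of $x\mapsto[f(x,\bar u_k);g(x,\bar u_k)]$ around $\bar x_k$ on the set $\bar x_k+K_kY_k\mathcal B$.
4. Return the virtual states $\bar x_k+K_k(y-\bar y)_{0:k-1}$ and the model

$$
\begin{bmatrix}x_{k+1}\\y_k\end{bmatrix}\in\begin{bmatrix}f(x_k,\bar u_k)\\g(x_k,\bar u_k)\end{bmatrix}\oplus R_k\mathcal B\oplus(-\mathcal L_k),\qquad x_0=\bar x_0. \tag{7}
$$

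The compensation by $-\mathcal L_k$ is due to [1]. We call a test case *covered* if its virtual states and measured outputs form a run of (7). This is the joint-trace condition for simulation conformance in [1], with virtual states in place of measured ones.

**Theorem 3 (Conformance guarantees).** *Adopt [1, Assumptions 1 and 2]: the test cases and their traces are i.i.d. and independent of the evaluation test cases, and the trace program is feasible, has a unique optimizer $\alpha^*$, and is almost surely non-degenerate. Then all measured test cases are covered. The probability $\eta$ that a new test case is covered satisfies*

$$
\mathbb E\{\eta\}\ge1-\frac d{n_{\rm m}+1},\qquad
\mathbb P\{\eta\ge1-\epsilon\}\ge1-\sum_{i=0}^{d-1}\binom{n_{\rm m}}{i}\epsilon^i(1-\epsilon)^{n_{\rm m}-i}
$$

*for all $\epsilon\in(0,1)$. The cost of the linearization of (7), evaluated without the error compensation as in [1], is at most $945n^4\,\gamma\alpha^*$.*

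*Proof:* See Appendix B.

The filter has many parameters, but they do not enter the coverage bounds, because they are determined by $\alpha^*$ and the nominal test case.

### B. An Approximate Separation Principle

Let $K$ solve (5), and add the same linear terms in a known control input $u_k$ to $S$ and $S_K$. An *output feedback* chooses $u_k$ as an arbitrary function of $y_{0:k-1}$. A *state feedback* may also use $x_{0:k}$.

A *specification* requires $(u,y)\in\mathcal P$ and $x_k\in\mathcal X_k$ for all $k$, where the sets $\mathcal P$ and $\mathcal X_k$ are arbitrary. Its *tightened* version replaces the state constraints by

$$
x_k+(X_k-K_kY_k)\mathcal B\subseteq\mathcal X_k .
$$

A controller enforces a specification if all closed-loop runs satisfy it.

**Theorem 4 (Separation).** *For every linear model $S$ and every specification, the following hold.*

1. *If a state feedback enforces the tightened specification on $S_K$, then feeding it the virtual states gives an output feedback that enforces the original specification on $S$.*
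2. *Such a state feedback exists whenever some output feedback enforces the original specification on $(2\kappa^*+1)S$.*

*Proof:* See Appendix B.

One filter therefore serves all specifications and loses at most a factor $1890n^4+1$ in tolerable uncertainty. For constraints imposed step by step, the remaining state-feedback problem is solved by the classical backward recursion on subsets of $\mathbb R^n$ [10].

## VI. Conclusion

For linear models with zonotopic uncertainties, trace conformance can be strengthened to simulation without measuring states or changing the nominal dynamics. The worst-case price lies between $n+1$ and $945n^4$, uniformly over horizons, and a linear program finds a model that meets the upper bound.

Several limitations remain. First, the exact exponent is open, and we have not optimized the constant. For a given model, (5) returns its own certified price. Second, the filter may use all past outputs, and the new uncertainty sets vary with time and couple the state and output equations. They therefore lie outside the fixed templates of [1]. Third, virtual states estimate the physical states only if the original model describes those states correctly. Finally, for nonlinear models, the size bound does not include the linearization error enclosures.

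## Appendix A: Construction of the Filter

This appendix bounds a weighted version of (5). Appendix B removes the weights by duality.

### A. The Weighted Problem

Fix $\beta_1,\dots,\beta_N\in\mathbb R^\nu$ with positive entries whose total sum is $1$. For $t=0,\dots,N$, define a seminorm on realizations and a corresponding seminorm on matrices:

$$
\|z\|_t=\sum_{k=\max(t,1)}^N\min\{\beta_k^\top|z'|\mid G_kz'=G_kz\},\qquad [\![Q]\!]_t=\sum_{i=1}^\nu\|Qe_i\|_t .
$$

Let $M_t$ be the diagonal matrix that sets $\xi_k=0$ for all $k\ge t$. Let $b_t$ be the sum of the entries of $\beta_1,\dots,\beta_N$ that belong to step $t$, so that $\sum_tb_t=1$. Define

$$
\mathcal V_t=\{z\mid M_tz=z,\ Y_tz=0\}=M_t\ker Y_t,\qquad \mathcal E_t=\mathcal V_t\cap\mathcal B .
$$

We use three facts.

- **(F1)** $\|z\|_{t+1}\le\|z\|_t$, and $\|z\|_t=0$ implies $X_tz=0$.
- **(F2)** $[\![M_{t+1}-M_t]\!]_{t'}\le b_t$ for every $t'$. Hence $\|(M_{t+1}-M_t)z\|_{t'}\le b_t$ for $z\in\mathcal B$.
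- **(F3)** $M_t\mathcal E_k\subseteq\mathcal E_t$ for $t\le k$. If $z\in\mathcal V_t$ and $X_tz=0$, then $\|z\|_t=0$.

The first two follow from the definition of the seminorms. The inclusion in (F3) follows from causality. In the last statement, $z$ produces zero outputs before time $t$, has zero state at time $t$, and vanishes afterward, so $G_kz=0$ for all $k\ge t$.

**Lemma 1 (Reduction).** *Let $Q_0,\dots,Q_N\in\mathbb R^{\nu\times\nu}$ satisfy*

$$
\operatorname{range}Q_t\subseteq\mathcal V_t,\qquad \|(M_t+Q_t)\xi\|_t=0\quad\text{for all }\xi\in\ker Y_t. \tag{8}
$$

*Then some $(K,\Gamma)$ satisfies the equalities in (5) and*

$$
\sum_{k}\sum_{t<k}\beta_k^\top|\Gamma_{k,t}|\mathbf 1\le1+\sum_{t=0}^{N-1}[\![Q_{t+1}-Q_t]\!]_{t+1}. \tag{9}
$$

*Proof:* Put $\hat M_t=M_t+Q_t$. By (8) and (F1), $X_t\hat M_t$ vanishes on $\ker Y_t$, so it equals $K_tY_t$ for some $K_t$. The realization $\hat M_t\xi$ produces the same outputs $y_{0:t-1}$ as $\xi$, reaches $\hat x_t$ at time $t$, and vanishes from step $t$ on.

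Therefore, $(\hat M_{t+1}-\hat M_t)\xi$ produces zero outputs before step $t$ and the output $y_t-C_t\hat x_t$ at step $t$. It reaches $\hat x_{t+1}-A_t\hat x_t$ at time $t+1$ and evolves freely afterward. This means that

$$
G_k(\hat M_{t+1}-\hat M_t)=J_{k,t}R_t\qquad\text{for }k>t.
$$

Choose each column of $\Gamma_{k,t}$ as a minimizer in the $k$th term of the seminorm of the corresponding column of $\hat M_{t+1}-\hat M_t$. The left side of (9) then equals $\sum_t[\![\hat M_{t+1}-\hat M_t]\!]_{t+1}$, and (F2) gives the claim. ∎

**Lemma 2 (Estimate at one time).** *For each $j$, there are at most $n$ pairs $(u_a,c_a)$ with $u_a\in\mathcal E_j$ and $\mathbf 1^\top|c_a|\le1$ such that*

$$
Z_j=M_j-\sum_au_ac_a^\top
$$

*satisfies $\|Z_j\xi\|_j=0$ for all $\xi\in\ker Y_j$.*

*Proof:* The set $\mathcal D_j=X_j\mathcal E_j$ is compact. Choose $u_a\in\mathcal E_j$ so that the vectors $X_ju_a$ form a basis of its span with maximal absolute determinant. By Cramer's rule, all points of $\mathcal D_j$ have coordinates in $[-1,1]$ in this basis.

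On $\ker Y_j$, the $a$th coordinate of $X_j\xi$ is thus a linear functional bounded by $\|\xi\|_\infty$. Extend it to $c_a^\top$ on $\mathbb R^\nu$ by the Hahn–Banach theorem. For $\xi\in\ker Y_j$, we have $Z_j\xi\in\mathcal V_j$ and $X_jZ_j\xi=0$, so (F3) applies. ∎

### B. The Determinant Potential

Let $\mathcal F_t$ be the compact set of row vectors $\phi$ with $|\phi z|\le\|z\|_t$ for all $z$. Then $\mathcal F_{t+1}\subseteq\mathcal F_t$ and $\|z\|_t=\max_{\phi\in\mathcal F_t}\phi z$.

A *pair of size $r$ at time $t$* consists of a matrix $F$ with $r$ rows from $\mathcal F_t$ and a matrix $H$ with $r$ columns from $\mathcal E_t$. Let $\Omega_r(t)$ be the maximum of $|\det FH|$ over such pairs, with $\Omega_0(t)=1$. By (F3), each $\phi\in\mathcal F_t$ factors through $X_t$ on $\mathcal V_t$, so $\Omega_{n+1}(t)=0$. For a scale $s>0$, define

$$
\psi_t(s)=\max_{0\le r\le n}\ln\frac{\Omega_r(t)}{s^r}.
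$$

As a function of $\ln s$, this is convex and piecewise linear, has integer slopes in $[-n,0]$, and vanishes for large $s$. Hence

$$
\psi_t(s)=\sum_i\ln_+(\mu_{t,i}/s) \tag{10}
$$

for at most $n$ positive numbers $\mu_{t,1}\ge\mu_{t,2}\ge\cdots$. We call them the *levels* at time $t$. Setting $s=\mu_{t,r}$ shows that

$$
\Omega_r(t)\le\mu_{t,1}\cdots\mu_{t,r}. \tag{11}
$$

**Lemma 3 (Variation of the potential).** *The function $\operatorname{var}(s)=\sum_t|\psi_{t+1}(s)-\psi_t(s)|$ satisfies $\int_0^\infty\operatorname{var}(s)\,ds\le2n^3$.*

*Proof:* Fix $t$. For $\tau\in[0,1]$, define $\Omega_r^\tau$ and $\psi^\tau$ as above, with rows from $\mathcal F_{t+1}$ and columns from

$$
\bigl(M_t+\tau(M_{t+1}-M_t)\bigr)\mathcal E_{t+1}.
$$

Then $\psi^0\le\psi_t$ and $\psi^1=\psi_{t+1}$. Put $q_r=\Omega^\tau_r/\Omega^\tau_{r-1}$ whenever $\Omega_r^\tau>0$. The denominator is then positive by Laplace expansion.

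For fixed $s$, the function $e^{\psi^\tau(s)}\ge1$ is a maximum of uniformly Lipschitz functions of $\tau$. Hence $\psi^\tau(s)$ is Lipschitz in $\tau$. At an interior point of differentiability, its derivative equals that of any maximizing pair. This is $0$ for size $r=0$ and $\operatorname{tr}((FH)^{-1}F\dot H)$ otherwise.

The entries of $(FH)^{-1}$ are at most $1/q_r$ in absolute value by the cofactor formula. Those of $F\dot H$ are at most $b_t$ by (F2). Moreover, size $r$ can be maximizing only if $s\le q_r$. Therefore,

$$
\partial_\tau\psi^\tau(s)\le b_t\sum_{1\le r\le n,\ \Omega_r^\tau>0}\frac{r^2}{q_r}\,\mathbb 1\{s\le q_r\}.
$$

The right side is nonnegative, and its integral over $s$ is at most $n^3b_t$. Integrating over $\tau$ shows that the positive part of $\psi_{t+1}-\psi_t$ has integral at most $n^3b_t$. Since $\psi_0=0$ and $\psi_N\ge0$, the total decrease is at most the total increase. Summing over $t$ proves the claim. ∎

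Call a pair of size $r\le n$ *$s$-good at time $t$* if

$$
|\det FH|\ge\tfrac12s^re^{\psi_t(s)}.
$$

Associate with it $\Theta=(FH)^{-1}F$ and the projection $\Pi=H\Theta$. The empty pair has $\Pi=0$. Parts (a) and (b) below are maximal-volume estimates in the manner of [18].

**Lemma 4 (Good pairs).** *An $s$-good pair at time $t$ satisfies:*

- *(a) $\|\Theta z\|_\infty\le2$ and $\|z-\Pi z\|_t\le2s$ for $z\in\mathcal E_t$.*
- *(b) $\|\Theta z\|_\infty\le2n\|z\|_t/s$ and $\|\Pi z\|_t\le2n\|z\|_t$ for all $z$.*

*In addition:*

- *(c) If no level at time $t$ lies in $(s,4s]$, every $2s$-good pair at time $t$ is $s$-good.*

*Proof:* Goodness gives $\Omega_i(t)\le2s^{i-r}|\det FH|$ for $0\le i\le n+1$.

(a) The first bound is Cramer's rule. For $\phi\in\mathcal F_t$, the Schur complement formula gives

$$
\phi(z-\Pi z)=\frac{\det\bigl([F;\phi]\,[H\ \ z]\bigr)}{\det FH},
$$

which is at most $2s$ in absolute value.

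(b) The entries of $(FH)^{-1}$ are bounded by $2/s$. For $\phi\in\mathcal F_t$, the entries of $\phi H(FH)^{-1}$ are bounded by $2$, by Cramer's rule for rows. Both claims follow from $\|Fz\|_\infty\le\|z\|_t$.

(c) Let $\rho$ be the number of levels above $s$. All of them exceed $4s$. If $r<\rho$, then $2s$-goodness, (10), and (11) give $\prod_{i=r+1}^\rho\mu_{t,i}/(2s)\le2$. This is impossible, since each factor exceeds $2$. Thus $r\ge\rho$, and

$$
s^re^{\psi_t(s)}=s^r2^\rho e^{\psi_t(2s)}\le(2s)^re^{\psi_t(2s)}.\qquad∎
$$

### C. Windows

Step $t$ connects the times $t$ and $t+1$. For each scale $s$, we select some steps as *cuts*. They split the times $0,\dots,N$ into intervals, called *$s$-windows*. A step is *inside* a window if both of its times belong to it. An $s$-window is *active* if, at one of its times, some level lies in $(s,4s]$.

**Lemma 5 (Windows).** *There are a grid $\mathbb S=\{\zeta2^i\mid i\in\mathbb Z\}$ and cuts for each $s\in\mathbb S$ such that:*

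- *(a) Every $s$-window lies in a $2s$-window.*
- *(b) $\sum_{s\in\mathbb S}s\cdot\#\{\text{cuts at scale }s\}\le56n^3$.*
- *(c) Summing over the steps inside any active $s$-window gives*

$$
\sum_t\Bigl(|\psi_{t+1}(s)-\psi_t(s)|+\frac{n^2b_t}s\Bigr)<\frac12 .
$$

- *(d) Each step is inside an active window for at most $4n$ scales.*

*Proof:* Average over $\ln\zeta$ uniform in $[0,\ln2)$. By Lemma 3, some $\zeta$ satisfies

$$
\sum_{s\in\mathbb S}s\operatorname{var}(s)\le2n^3/\ln2 .
$$

Let $I_t(s)=1$ if a level at time $t$ lies in $(s/2,8s)$, and let $I_t(s)=0$ otherwise. Each level contributes to at most four grid scales, so $\sum_sI_t(s)\le4n$. Define

$$
\delta_t(s)=\sum_{\sigma\in\{s/2,s,4s,8s\}}|\psi_{t+1}(\sigma)-\psi_t(\sigma)|+\frac{n^2b_t}sI_t(s).
$$

Then

$$
\sum_{s\in\mathbb S}s\sum_t\delta_t(s)\le\frac{27}8\cdot\frac{2n^3}{\ln2}+4n^3\le14n^3 .
$$

Mark step $t$ at scale $s$ if $\lfloor2\sum_{i\le t}\delta_i(s)\rfloor>\lfloor2\sum_{i<t}\delta_i(s)\rfloor$. There are at most $2\sum_t\delta_t(s)$ such marks. Let the cuts at scale $s$ be the steps marked at some grid scale $\sigma\ge s$. This gives (a). Since the grid scales $s\le\sigma$ sum to $2\sigma$, it also gives (b).

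The values $\delta_t(s)$ inside any $s$-window sum to less than $1/2$. Consider

$$
\chi_t=\psi_t(s/2)-\psi_t(s)-\psi_t(4s)+\psi_t(8s).
$$

By (10), each level makes a nonnegative contribution to $\chi_t$. The contribution is $\ln2$ for a level in $[s,4s]$ and zero for a level outside $(s/2,8s)$.

In an active window, $\chi_t\ge\ln2$ at one time, and $\chi_t$ varies by less than $1/2<\ln2$. Hence $\chi_t>0$, and so $I_t(s)=1$, throughout the window. This proves (c) and (d). ∎

**Lemma 6 (Pairs on windows).** *Each $s$-window can be assigned matrices $(F,H)$ such that $(F,M_tH)$ is $s$-good at every time $t$ of the window. An inactive window has the same matrices as the $2s$-window containing it. At all sufficiently large scales, the pairs are empty.*

*Proof:* If $s$ exceeds all levels, then $\psi_t(s)=0$, and the empty pair is good. Proceed to smaller scales by induction. Inactive windows inherit their matrices by Lemma 4(c).

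For an active window $[j,k]$, let $(F,H)$ be a pair of size $r$ that attains $\psi_k(s)$. By (F1) and (F3), $(F,M_tH)$ is a pair at each time $t\in[j,k]$. Put

$$
v=\sum_{t=j}^{k-1}|\psi_{t+1}(s)-\psi_t(s)|,\qquad w=\frac{n^2}s\sum_{t=j}^{k-1}b_t,
$$

so that $v+w<1/2$ by Lemma 5(c).

By maximality, the entries of $(FH)^{-1}$ are bounded by $1/s$. By (F2), the entries of $P=(FH)^{-1}F(M_tH-H)$ are then bounded by $w/n$. Thus $P$ has spectral radius at most $w$, and $|\operatorname{tr}P^i|\le w^i$. The series of the logarithm gives Ostrowski's bound

$$
\det(I+P)\ge\exp\Bigl(-\sum_{i\ge1}\frac{w^i}i\Bigr)=1-w,
$$

which also holds for $r=0$. Consequently,

$$
|\det FM_tH|\ge(1-w)s^re^{\psi_k(s)}\ge(1-w)e^{-v}s^re^{\psi_t(s)}\ge\tfrac12s^re^{\psi_t(s)}.\qquad∎
$$

### D. Combining the Scales

Let $\Pi_t^s$ be the projection of the pair assigned to scale $s$ and time $t$. If $t$ lies in an $s$-window with first time $j$, define

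$$
Q^s_t=(\Pi_t^s-\Pi_t^{2s})(Z_j-M_t),\qquad Q_t=\sum_{s\in\mathbb S}Q_t^s. \tag{12}
$$

The term $Q^s_t$ vanishes on inactive windows. There are finitely many levels in total, so only finitely many scales contribute.

**Lemma 7 (Total variation).** *The matrices (12) satisfy (8) and*

$$
\sum_t[\![Q_{t+1}-Q_t]\!]_{t+1}\le944n^4 .
$$

*Proof:* We verify (8), and then treat the steps inside windows and the cuts separately.

*Condition (8).* Each $\Pi^s_t$ has its range in $\mathcal V_t$, and so does $Q_t$. For all sufficiently small $s$, $\Pi_t^s$ equals a fixed matrix $\Pi_t^0$. Letting $s\to0$ in Lemma 4(a) gives $\|z-\Pi_t^0z\|_t=0$ on $\mathcal E_t$, and hence on $\mathcal V_t$.

Let $\xi\in\ker Y_t$. For $j\le t$, we have $\xi\in\ker Y_j$, so $\|Z_j\xi\|_t=0$ by Lemma 2 and (F1). By the bound on $\Theta$ in Lemma 4(b), every $\Pi_t^s$ annihilates $Z_j\xi$. The sum (12) therefore telescopes to $Q_t\xi=-\Pi_t^0M_t\xi$. Since $M_t\xi\in\mathcal V_t$, this proves (8).

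*Steps inside windows.* Fix an active $s$-window $[j,k]$, and put $b=\sum_{t=j}^{k-1}b_t$. Then $n^2b/s<1/2$. Let $(F,H)$ be the matrices of this window or of the $2s$-window containing it. Write $H_t=M_tH$, with associated $\Theta_t$ and $\Pi_t$. In both cases, Lemma 4(b) holds with $s$, as does the first bound of Lemma 4(a).

For $u\in\mathcal E_j$, the identity $F\Pi_j=F$ gives

$$
\Theta_tu=\Theta_tH_j\Theta_ju=\Theta_ju+\Theta_t(H_j-H_t)\Theta_ju .
$$

The columns of $H_j-H_t$ have seminorm at most $b$. Hence

$$
\|\Theta_tu\|_\infty\le2+\frac{2n}s\cdot2nb\le4 .
$$

Since $Z_j-M_t=-\sum_au_ac_a^\top-(M_t-M_j)$, it follows that

$$
\sum_i\|\Theta_t(Z_j-M_t)e_i\|_\infty\le4n+\frac{2nb}s\le5n. \tag{13}
$$

The two projections at a step inside the window share $F$, so $\Pi_{t+1}\Pi_t=\Pi_{t+1}$. Therefore,

$$
\Pi_{t+1}-\Pi_t=(I-\Pi_{t+1})(H_{t+1}-H_t)\Theta_t .
$$

By Lemma 4(b) and (F2),

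$$
\|(\Pi_{t+1}-\Pi_t)z\|_{t+1}\le(1+2n)\,nb_t\|\Theta_tz\|_\infty\le3n^2b_t\|\Theta_tz\|_\infty. \tag{14}
$$

At step $t$, the matrix $\Pi_t(Z_j-M_t)$ changes by

$$
(\Pi_{t+1}-\Pi_t)(Z_j-M_t)-\Pi_{t+1}(M_{t+1}-M_t).
$$

By (13), (14), and Lemma 4(b), this change has seminorm $[\![\cdot]\!]_{t+1}$ at most $15n^3b_t+2nb_t\le17n^3b_t$. Applying this to both projections in (12) yields

$$
[\![Q^s_{t+1}-Q^s_t]\!]_{t+1}\le34n^3b_t .
$$

By Lemma 5(d), all steps inside windows, over all scales, contribute at most $136n^4$.

*Cuts.* At the first time $j$ of an $s$-window,

$$
Q_j^s=-(\Pi_j^s-\Pi_j^{2s})\sum_au_ac_a^\top .
$$

Lemma 4(a) gives $\|(\Pi_j^s-\Pi_j^{2s})u_a\|_j\le2s+4s$, so $[\![Q_j^s]\!]_j\le6ns$.

Let step $t$ be a cut, and let $[j,t]$ be the window before it. Since the seminorms decrease with time,

$$
[\![Q_{t+1}^s-Q_t^s]\!]_{t+1}\le12ns+\sum_{i=j}^{t-1}[\![Q^s_{i+1}-Q^s_i]\!]_{i+1}.
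$$

Each window precedes at most one cut. By Lemma 5(b), the cuts contribute at most $12n\cdot56n^3+136n^4=808n^4$. Adding the $136n^4$ from the steps inside windows proves the claim. ∎

## Appendix B: Proofs

### A. Proof of Proposition 1

Suppose that virtual states exist. Relate $q$ to $\hat x_k(y_{0:k-1})$ whenever the target can reach $q$ with the outputs $y_{0:k-1}$. Any further transition $q\xrightarrow{y_k}q'$ extends to a full run, whose trace lies in $\mathcal T$. The transition $\hat x_k\xrightarrow{y_k}\hat x_{k+1}$ therefore exists and matches it.

Conversely, consider the system whose states are the prefixes of traces in $\mathcal T$ and whose transitions append one output. Take a simulation relation for this system. Choose an initial model state related to the empty prefix. Then choose, by induction on the length, a matching successor for each extension of each prefix. These choices are virtual states. ∎

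### B. Proof of Theorem 1

Let $\mathcal C$ be the affine set of all $(K,\Gamma)$ that satisfy the equalities in (5). Lemmas 1 and 7 show that $\mathcal C$ is nonempty and that

$$
\min_{(K,\Gamma)\in\mathcal C}\ \sum_k\sum_{t<k}\beta_k^\top|\Gamma_{k,t}|\mathbf 1\le1+944n^4\le945n^4 \tag{15}
$$

for all positive weights of total sum $1$. The bound extends to nonnegative weights: mix them with a fraction $\epsilon$ of the uniform weights, use that all terms are nonnegative, and let $\epsilon\to0$. By linear programming duality, $\kappa^*$ is the maximum of the left side of (15) over these weights. Hence $\kappa^*\le945n^4$.

Property 1 follows from (3) and Prop. 1.

For property 2, by (4), each point of $\mathcal G_k(S_K)$ has the form

$$
\sum_{t<k}J_{k,t}R_t\xi^{(t)}=G_k\sum_{t<k}\Gamma_{k,t}\xi^{(t)},\qquad \xi^{(t)}\in\mathcal B .
$$

The last sum lies in $\kappa^*\mathcal B$. The inclusion $\mathcal T(S)\subseteq\mathcal T(S_K)$ follows from (3).

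For property 3, a run of $S$ satisfies $[y_{0:k-1};x_k]\in\mathcal G_k(S)$ and $[y_{0:k-1};\hat x_k]\in\kappa^*\mathcal G_k(S)$. Since $\mathcal G_k(S)$ is convex and symmetric, their difference $[0;x_k-\hat x_k]$ lies in $(\kappa^*+1)\mathcal G_k(S)$. ∎

### C. Proof of Corollary 1

Let $K^{(N)}$ be optimal for horizon $N$. For fixed $k$, Theorem 1 gives $K_k^{(N)}Y_k\mathcal B\subseteq945n^4X_k\mathcal B$. The matrices $K_k^{(N)}Y_k$ are thus bounded in $N$.

Along a diagonal subsequence, they converge for every $k$. The limits vanish on $\ker Y_k$ and hence have the form $K_kY_k$. The set $\mathcal G_k(S_K)$ depends continuously on $K_1Y_1,\dots,K_kY_k$, and $\mathcal G_k(S)$ is closed. The inclusions therefore hold in the limit. ∎

### D. Proof of Theorem 2

*The model.* Let $\nu=N=2^n$. The model outputs the Haar coefficients of $\xi$. It visits the dyadic blocks of coordinates of sizes $2,4,\dots,2^n$ in depth-first order, each block after its two halves, and keeps a stack of block means as its state:

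- At a block of size $2$, it draws the two coordinates, outputs half their difference, and pushes their mean.
- At a larger block, it pops the means of the two halves, outputs half their difference, and pushes their mean.
- In one final step, it outputs the mean of all coordinates.

A block of size $2^i$ needs a stack of depth $i$, so $n$ states suffice. The schedule is fixed, and all operations are linear.

Let $h_k$ equal $1$ and $-1$ on the two halves of the block visited at step $k$, and $0$ elsewhere. For the final step, let $h_k=\mathbf 1$. Let $\ell_k$ be the number of nonzero entries of $h_k$. Then $y_k=h_k^\top\xi/\ell_k$, and the vectors $h_k$ are orthogonal. Thus $Y_N$ is invertible, and

$$
Y_Nh_k=e_k,\qquad\sum_k\ell_k=(n+1)2^n .
$$

*The bound.* By Prop. 1, $S'$ has virtual states for $\mathcal T(S)$. The traces $\pm e_k\in\mathcal T(S)$ agree before step $k$, so they have the same virtual state at time $k$. The uncertainties $\omega_k^\pm\in\mathcal W'_k$ that they use at step $k$ therefore differ by $2$ in the output component.

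Let $d_k$ be the contribution of $(\omega_k^+-\omega_k^-)/2$ at step $k$ to the output trace of $S'$. Its $k$th entry is $1$. For any signs, $\sum_k\pm d_k$ is half the difference of two traces of $S'$, and so it lies in $\kappa\mathcal T(S)$.

With $z_k=Y_N^{-1}d_k$, this means that $\sum_k|z_k|\le\kappa\mathbf 1$. On the other hand, $h_k^\top z_k=\ell_k$ implies $\mathbf 1^\top|z_k|\ge\ell_k$. Hence

$$
\kappa2^n\ge\sum_k\mathbf 1^\top|z_k|\ge(n+1)2^n .\qquad∎
$$

### E. Proof of Theorem 3

Suppose that a test case satisfies (6) for $\alpha^*$. Its virtual states then lie in $\bar x_k+K_kY_k\mathcal B$, and its residuals with respect to the linearized dynamics lie in $R_k\mathcal B$. Its residuals with respect to $f$ and $g$ are obtained by subtracting linearization errors, which lie in $\mathcal L_k$. The test case is therefore covered.

All measured test cases satisfy (6). Under the stated assumptions, the proof of [1, Thm. 4], which rests on scenario theory [20], shows that the probability of (6) for a new test case obeys both stated bounds. They therefore hold for $\eta$.

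Finally, half-widths are positively homogeneous and monotone under inclusion. Applying Theorem 1 to each evaluation test case gives the cost bound. ∎

### F. Proof of Theorem 4

Write each signal as its response to the control inputs, $x^u$ or $y^u$, plus a deviation. The responses are causal, known, and the same for $S$ and $S_K$. The deviations obey the models without inputs. The virtual states are $\hat x_k=x_k^u+K_k(y-y^u)_{0:k-1}$.

1. Consider a closed-loop run of $S$ with realization $\xi$. By (3), its inputs, outputs, and virtual states form a closed-loop run of $S_K$. This run satisfies the tightened specification. Since $x_k-\hat x_k=(X_k-K_kY_k)\xi$, the run of $S$ satisfies the original one.

2. Apply the given output feedback to $S_K$, where it is in particular a state feedback. Consider any closed-loop run. Its output deviations lie in $\kappa^*\mathcal T(S)$, so they are produced by a realization of $(2\kappa^*+1)S$. By induction over time, this realization leads to the same closed-loop inputs and outputs. Hence $(u,y)\in\mathcal P$.

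   Now fix $k$, and let $e\in(X_k-K_kY_k)\mathcal B$. By properties 2 and 3 of Theorem 1, the deviation of $[y_{0:k-1};x_k+e]$ lies in $(2\kappa^*+1)\mathcal G_k(S)$. By the same induction, some closed-loop run of $(2\kappa^*+1)S$ reaches $x_k+e$ at time $k$. Hence $x_k+e\in\mathcal X_k$. ∎
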